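\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\blacksquare$\bigskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Tight Unique-Games-hardness of $\ell_1$ hypercube $r$-segmentation for $r=2$ and $r\ge 8$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\ell_1$ formulation of {\em hypercube $r$-segmentation} asks to split a collection of $\pm1$ vectors into $r$ sets, maximizing the total $\ell_1$ norm of the $r$ sums. Feige proved NP-hardness for $r=2$. We show that for every fixed $r\ge2$, approximation within any ratio below an explicit number $\gamma_r=\sqrt r-O(r^{-3/2})$ is Unique-Games-hard, even if the algorithm may use any fixed number of sets. For $r\ge 8$ this is best possible, because a randomized polynomial time algorithm that uses only eight sets comes arbitrarily close to $\gamma_r$. For $r=2$, the corresponding threshold is Grothendieck's constant if two sets must be used, and $5/4$ if eight are allowed.
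\end{abstract}

\section{Introduction}

This manuscript is about the approximability of the following problem.

\medskip
{\bf Hypercube $r$-segmentation, $\ell_1$ formulation ($\ell_1$-H$r$S).} The input is a matrix $A\in\{1,-1\}^{k\times d}$ with rows $A_1,\ldots,A_k$. The goal is to partition the rows into $r$ sets $X_1,\ldots,X_r$ (possibly empty), maximizing the {\em value}
$$\sum_{s=1}^r\Big\|\sum_{i\in X_s}A_i\Big\|_1 .$$

We denote the optimal value by $L_r(A)$, and use the same notation for real matrices. Equivalently,
\begin{equation}
\label{eq:centers}
L_r(A)=\max_{c_1,\ldots,c_r\in\{1,-1\}^d}\ \sum_{i=1}^k\max_s\,\langle c_s,A_i\rangle .
\end{equation}

In the original formulation of hypercube segmentation~\cite{KPR04}, one counts the coordinates on which the rows agree with their nearest centers $c_s$. The optimum is then $\frac12(kd+L_r(A))$. Hence the two formulations are equivalent for exact optimization, and Feige~\cite{Feige14} used the $\ell_1$ formulation to prove NP-hardness for $r=2$. They are not equivalent for approximation. The agreement formulation has a PTAS~\cite{AS99}, but every partition is awarded $kd/2$ in that formulation, and $L_r(A)$ may be much smaller than $kd$.

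We ask how far the hardness result of~\cite{Feige14} can be strengthened for the formulation in which it was proved. The answer involves the following numbers. Let $\gamma_2=\frac54$, and for $r\ge3$ let
$$\gamma_r=\frac1r\max\Big\{m+\sqrt{(r-1)(r^2-m^2)}\ :\ 0\le m\le r,\ \ m\equiv r \!\!\pmod 2\Big\}.$$
We have $\gamma_r=\sqrt r$ when $r$ is a perfect square, and $\gamma_r=\sqrt r-O(r^{-3/2})$ in general. For example, $\gamma_3=\frac53$ and $\gamma_8=\frac14(1+\sqrt{105})\simeq2.812$.

Below, {\em UG-hard} means NP-hard under the Unique Games Conjecture~\cite{Khot02}. A proof of that conjecture is given in the recent preprint~\cite{UGT}. Given that result, every occurrence of UG-hard may be read as NP-hard.

Our main result is a lower bound. Observe that $L_1(A)$ is the value obtained by not splitting the rows at all.

\begin{thm}
\label{thm:hard}
For all fixed $q\ge r\ge2$ and every sufficiently small fixed $\epsilon>0$, it is UG-hard to distinguish between $\pm1$ matrices $A$ with
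$$L_r(A)\ge(\gamma_r-\epsilon)L_1(A)\qquad\mbox{and those with}\qquad L_q(A)\le(1+\epsilon)L_1(A).$$
In particular, approximating $\ell_1$-H$r$S within a ratio smaller than $\gamma_r$ is UG-hard, even for algorithms that may output $q$ sets.
\end{thm}

The ratio $\gamma_r$ in Theorem~\ref{thm:hard} cannot be increased.

\begin{thm}
\label{thm:alg}
For every fixed $r\ge2$ and $\epsilon>0$, there is a randomized polynomial time algorithm that partitions the rows of $A$ into eight sets, and with high probability obtains value at least $L_r(A)/(\gamma_r+\epsilon)$.
\end{thm}

Thus for every $r\ge8$, the approximation threshold of $\ell_1$-H$r$S (with respect to UG-hardness) is exactly $\gamma_r$. For $r=2$, the threshold for algorithms that may use any fixed number $q\ge8$ of sets is exactly $\frac54$. If only two sets may be used, the threshold is larger. It equals Grothendieck's constant $K_G$, which lies between $1.67$ and $1.79$.

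\begin{thm}
\label{thm:two}
For every fixed $\epsilon>0$, $\ell_1$-H$2$S can be approximated within a ratio of $K_G+\epsilon$ in randomized polynomial time, and approximating it within a ratio of $K_G-\epsilon$ is UG-hard.
\end{thm}

Theorem~\ref{thm:two} is a short consequence of~\cite{RS09}, and our main contribution is the matching pair of Theorems~\ref{thm:hard} and~\ref{thm:alg}. For $3\le r\le7$, we do not determine the threshold for algorithms that are limited to $r$ sets.

\subsection{Related work}

Kleinberg, Papadimitriou and Raghavan~\cite{KPR04} introduced hypercube segmentation. Alon and Sudakov~\cite{AS99} gave a PTAS for its agreement formulation for every fixed $r$. The reduction of Feige~\cite{Feige14} is from max cut, and uses Hadamard codes to simulate entries of value~0. Up to lower order terms it preserves the size of the maximum cut, so it implicitly transfers to $\ell_1$-H2S the hardness ratios of max cut, such as $\frac{17}{16}$~\cite{Hastad01}. Proposition~\ref{pro:weights} below extends Feige's gadget from zero entries to arbitrary weights.

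For a real matrix $B$, let $\|B\|_{\infty\to1}$ be the maximum of $z^TBc$ over $\pm1$ vectors $z$ and $c$. Alon and Naor~\cite{AN06} approximate this norm within a constant ratio. Bri\"et, Regev and Saket~\cite{BRS17} show that ratios below $\pi/2$ are NP-hard, and Raghavendra and Steurer~\cite{RS09} show that under the Unique Games Conjecture the threshold is $K_G$. Khot and Naor~\cite{KN13} obtain sharp thresholds for kernel clustering, which has a different objective function.

The norms $L_r$ also arise in quantum information, as the classical values of prepare-and-measure experiments with $r$ messages. Divi\'anszky, M\'arton, Bene and V\'ertesi~\cite{DMBV23} study them in that context. They show that $\|B\|_{\infty\to1}\le L_r(B)\le r\|B\|_{\infty\to1}$ for $r\ge2$, and that $\|\cdot\|_{\infty\to1}$ is a special case of $L_2$. An approximation ratio of $O(\sqrt r)$ follows readily from Grothendieck's inequality. We know of no earlier hardness ratio for $L_r$ that grows with $r$.

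The proof of Theorem~\ref{thm:hard} follows the dictatorship testing framework of Khot, Kindler, Mossel and O'Donnell~\cite{KKMO07}, and uses the invariance principle of Mossel, O'Donnell and Oleszkiewicz~\cite{MOO10}. Tests with weights of both signs appear in~\cite{RS09}. What is new here is the choice of test, and a relaxation that matches it exactly. To round this relaxation we use the protocol of Regev and Toner~\cite{RT09} for simulating quantum correlations with two bits of communication. This is where the number eight comes from.

\section{Proof of UG-hardness}

We first need three propositions. The first expresses $\gamma_r$ in the form that both the reduction and the algorithm will use. For $y\in\{1,-1\}^r$, let $\bar y$ be the average of its coordinates. Let $P_r\subset\mathbb{R}^2$ be the convex hull of the points $(\bar y,1-\bar y^2)$.

\begin{proposition}
\label{pro:gamma}
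For every $r\ge2$, the maximum of $F(\alpha,\beta)=\alpha+\sqrt{(r-1)\beta}$ over $P_r$ is $\gamma_r$. Moreover, $\sqrt r-O(r^{-3/2})\le\gamma_r\le\sqrt r$, and $\gamma_r=\sqrt r$ if $r$ is a perfect square.
\end{proposition}

\begin{proof}
The vertices of $P_r$ are $(m/r,1-m^2/r^2)$ for $m=-r,-r+2,\ldots,r$. As $F$ is increasing in $\beta$, its maximum lies on a segment that joins the vertices with $m=n-1$ and $m=n+1$, for some integer $n\not\equiv r\pmod 2$. On this segment, writing $\mu=r\alpha$,
$$rF=\mu+\sqrt{(r-1)(r^2-1+n^2-2n\mu)} .$$
The derivative in $\mu$ vanishes only if $n>0$ and $2n(\mu-n)=r(r-n^2)-1$. Hence a maximum in the interior of the segment requires $|r(r-n^2)-1|<2n$.

By parity, $r\ne n^2$. If $r>n^2$ then $r(r-n^2)-1\ge r-1\ge n^2$. If $r<n^2$ then $r(n^2-r)+1\ge r+(n^2-r)=n^2$. In both cases $n^2<2n$, so $n=1$, which in turn forces $r=2$. Therefore for $r\ge3$ the maximum is at a vertex, as in the definition of $\gamma_r$. For $r=2$ the vertices give at most~1, and the critical point $(\alpha,\beta)=(\frac34,\frac14)$ gives $\frac54$.

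Finally, write $m/r=\sin\theta$ and $1/\sqrt r=\sin\theta_0$. The value of $F$ at the corresponding vertex is $\sqrt r\cos(\theta-\theta_0)$. Some vertex has $|m-\sqrt r|\le1$, and so $|\theta-\theta_0|=O(1/r)$. If $r$ is a perfect square, then $m=\sqrt r$ has the required parity.
\end{proof}

The second proposition lets us work with weighted matrices. We use the fact that each $L_q$ satisfies the triangle inequality, being a maximum of seminorms.

\begin{proposition}
\label{pro:weights}
Given a rational matrix $A\in[-1,1]^{k\times d}$ and a prime $M$, one can construct, in time polynomial in $M$ and in the size of $A$, a $\pm1$ matrix $\tilde A$ such that for every $q\ge1$,
$$\big|M^{-3}L_q(\tilde A)-L_q(A)\big|\le2kd\sqrt{q/M}.$$
\end{proposition}

\begin{proof}
For every $i,j$, choose a function $\phi_{ij}:\mathbb{Z}_M\to\{1,-1\}$ whose average $A'_{ij}$ is within $1/M$ of $A_{ij}$. Then $|L_q(A')-L_q(A)|\le kd/M$. To obtain $\tilde A$, replace entry $(i,j)$ by an $M\times M^2$ block. The entry of this block in row $z\in\mathbb{Z}_M$ and column $(t_1,t_2)\in\mathbb{Z}_M^2$ is $\phi_{ij}(t_1z+t_2)$.

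Write $\tilde A=A''+N$, where block $(i,j)$ of $A''$ has all entries equal to $A'_{ij}$. Taking $M^2$ copies of every column multiplies $L_q$ by $M^2$. By~(\ref{eq:centers}), taking $M$ copies of every row multiplies it by $M$. Hence $L_q(A'')=M^3L_q(A')$.

For $z\ne z'$ and uniformly random $(t_1,t_2)$, the pair $(t_1z+t_2,\,t_1z'+t_2)$ is uniform. So within a block of $N$ the rows are orthogonal, and each has $\ell_2$ norm at most $M$. A sum of $n$ of these rows has $\ell_2$ norm at most $M\sqrt n$, and thus $\ell_1$ norm at most $M^2\sqrt n$. By Cauchy--Schwarz, a block contributes at most $M^2\sqrt{qM}$ to the value of any partition into $q$ sets. Therefore $L_q(N)\le kdM^3\sqrt{q/M}$, and the triangle inequality completes the proof.
\end{proof}

The third proposition concerns the operator on which the reduction is based. In the rest of this section, norms of functions are taken with respect to probability measures, and $[r]=\{1,\ldots,r\}$ has the uniform measure.

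\medskip
{\bf The operator.} Define a distribution $\nu$ on $\{1,-1\}^r$ as follows. For $r\ge3$, it is uniform on the vectors whose coordinates sum to $m$, where $m$ attains the maximum in the definition of $\gamma_r$. For $r=2$, it gives probability $\frac34$ to $(1,1)$, and probability $\frac18$ to each of $(1,-1)$ and $(-1,1)$. Let $\Omega$ be the support of $\nu$, and let $\alpha=\E\,\bar y$ and $\beta=\E(1-\bar y^2)$. Then $\alpha\ge0$ and $\alpha+\sqrt{(r-1)\beta}=\gamma_r$. Since $\gamma_r>1$, we have $\beta>0$.

Let $\lambda=\frac1r\sqrt{(r-1)/\beta}$. For $f:[r]\to\mathbb{R}$ and $0<\rho\le1$, define a function on $\Omega$ by
$$(S_\rho f)(y)=\E f+\rho\lambda\sum_{s=1}^rf(s)(y_s-\bar y).$$
The variables $Y_s=y_s-\bar y$ satisfy $\sum_sY_s=0$ and $\sum_sY_s^2=r(1-\bar y^2)$. As $\nu$ is invariant under permutations of the coordinates, $\E Y_s=0$, $\E Y_s^2=\beta$, and $\E Y_sY_{s'}=-\beta/(r-1)$ for $s\ne s'$. So if $\E f=0$, then $\E S_1f=0$ and
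$$\|S_1f\|_2^2=\lambda^2\,\frac{\beta r}{r-1}\sum_sf(s)^2=\|f\|_2^2 .$$
Also, $S_\rho1=1$. Fix an orthonormal basis $\chi_0=1,\chi_1,\ldots,\chi_{r-1}$ for the functions on $[r]$. It follows that the functions $\psi_b=S_1\chi_b$ are orthonormal, with $\psi_0=1$.

For an integer $R$, let $T=S_\rho^{\otimes R}$. It maps functions on $[r]^R$ to functions on $(\Omega^R,\nu^R)$. For $\sigma\in\{0,\ldots,r-1\}^R$, let $|\sigma|$ be the number of nonzero entries of $\sigma$, and let $\chi_\sigma(x)=\prod_t\chi_{\sigma_t}(x_t)$ and $\psi_\sigma(y)=\prod_t\psi_{\sigma_t}(y_t)$. Then
$$g=\sum_\sigma\hat g(\sigma)\chi_\sigma\qquad\mbox{implies}\qquad Tg=\sum_\sigma\rho^{|\sigma|}\hat g(\sigma)\psi_\sigma .$$
In particular, $\|Tg\|_1\le\|Tg\|_2\le\|g\|_2$. Given a degree bound $D$, the {\em influence} of coordinate $t$ on $g$ is
$$\Inf_t(g)=\sum_{\sigma:\ \sigma_t\ne0,\ |\sigma|\le D}\hat g(\sigma)^2 .$$
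It is convex in $g$, and $\sum_t\Inf_t(g)\le D\|g\|_2^2$.

The idea is easiest to see when $r$ is a perfect square. In that case $S_1$ maps the indicator of $s$ to $y_s/\sqrt r$, and so increases its norm $\|\cdot\|_1$ from $1/r$ to $1/\sqrt r$. On functions with no influential coordinate, however, $T$ behaves like an averaging operator, which cannot increase this norm.

\begin{proposition}
\label{pro:inv}
For every $r\ge2$ and $\rho,\delta\in(0,1)$ there are $D$ and $\tau>0$ such that the following holds for every $R$. If $g:[r]^R\to[0,1]$ has $\Inf_t(g)\le\tau$ for all $t$, then $\|Tg\|_1\le\E g+4\delta$.
\end{proposition}

\begin{proof}
We use the hybrid argument of~\cite{MOO10}, together with the following hypercontractive inequality \cite[Theorem 10.21]{OD14}. For every finite probability space $\Gamma$ there is a constant $C$ such that $\|Q\|_3\le C^D\|Q\|_2$ whenever $Q:\Gamma^R\to\mathbb{R}$ has degree at most $D$ (that is, $Q$ is a sum of functions of at most $D$ coordinates each). We take $\Gamma=[r]\times\Omega$, with the product measure.

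Choose $D\ge1$ with $\rho^D\le\delta$. For $0\le t\le R$, let
$$Q_t(x,y)=\sum_{|\sigma|\le D}\rho^{|\sigma|}\hat g(\sigma)\prod_{i\le t}\psi_{\sigma_i}(y_i)\prod_{i>t}\chi_{\sigma_i}(x_i).$$
Then $\|Tg-Q_R\|_2\le\delta$. Likewise $\|g'-Q_0\|_2\le\delta$, where $g'=\sum_\sigma\rho^{|\sigma|}\hat g(\sigma)\chi_\sigma$. The value $g'(x)$ is the expectation of $g$ when each coordinate of $x$ is resampled independently with probability $1-\rho$. Hence $g'\ge0$ and $\|g'\|_1=\E g$.

Let $\Phi(z)=\sqrt{z^2+\delta^2}$, so that $|z|\le\Phi(z)\le|z|+\delta$ and $|\Phi'''|\le3\delta^{-2}$. For a given $t\ge1$, write $Q_{t-1}=W_0+\Delta$ and $Q_t=W_0+\Delta'$, where
$$\Delta=\sum_{b\ge1}\chi_b(x_t)W_b,\qquad\Delta'=\sum_{b\ge1}\psi_b(y_t)W_b,$$
and $W_0,\ldots,W_{r-1}$ do not depend on coordinate $t$. Conditioned on the other coordinates, both $\Delta$ and $\Delta'$ have mean~0 and second moment $\sum_{b\ge1}W_b^2$. Both have degree at most $D$ and squared norm $\|\cdot\|_2^2$ at most $\Inf_t(g)$. Expanding $\Phi$ to second order around $W_0$ gives
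$$|\E\Phi(Q_t)-\E\Phi(Q_{t-1})|\le\frac{\E|\Delta|^3+\E|\Delta'|^3}{2\delta^2}\le\delta^{-2}C^{3D}\Inf_t(g)^{3/2}.$$
The sum of these bounds over $t$ is at most $\delta^{-2}C^{3D}D\sqrt\tau$. Choose $\tau$ so that this is at most $\delta$. Then
$$\|Tg\|_1\le\E\Phi(Q_R)+\delta\le\E\Phi(Q_0)+2\delta\le\|Q_0\|_1+3\delta\le\E g+4\delta,$$
as claimed.
\end{proof}

We can now give the reduction for Theorem~\ref{thm:hard}.

\medskip
\begin{proof}
An instance of {\em unique games} consists of a bipartite multigraph $(U,V,E)$, positive rational edge weights $p_e$ that sum to~1, and a permutation $\pi_e$ of $[R]$ for every edge. A labeling $\Lambda:U\cup V\to[R]$ satisfies the edge $e=(u,v)$ if $\pi_e(\Lambda(v))=\Lambda(u)$. The Unique Games Conjecture states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish {\em yes} instances, in which some labeling satisfies weight at least $1-\eta$, from {\em no} instances, in which no labeling satisfies weight more than $\eta$.

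We fix constants in the following order. Let $\delta>0$ be small in terms of $q,r,\epsilon$. Choose $\rho\in(1-\delta,1)$ such that $\rho\lambda$ is rational, which makes $T$ a rational matrix. Take $D$ and $\tau\le1$ from Proposition~\ref{pro:inv}. Let $\eta=\delta\tau^2/(4D)$, and let $R$ be the corresponding number of labels.

For a function $f$ on $[r]^R$ and an edge $e$, let $f^e(x)=f(x_{\pi_e(1)},\ldots,x_{\pi_e(R)})$. Let $\one_x$ denote the indicator function of the point $x$. We construct a matrix $A$ whose rows are indexed by $V\times[r]^R$ and whose columns are indexed by $U\times\Omega^R$:
$$A_{(v,x),(u,y)}=\nu^R(y)\sum_{e=(u,v)}p_e\,\big(T(\one_x^e)\big)(y).$$
The matrix has polynomial size. Its entries lie in $[-1,1]$, because $\|T(\one_x^e)\|_1\le1$.

Consider a partition of the rows into sets $X_s$. Let $f_{v,s}(x)$ be~1 if $(v,x)\in X_s$, and~0 otherwise. Draw an edge $e=(u,v)$ according to the weights, and let $g_{u,s}=\E[f_{v,s}^e\mid u]$. The functions $g_{u,s}$ take values in $[0,1]$, and $\sum_sg_{u,s}=1$. By linearity, the sum of the rows in $X_s$ has the entry $\Pr[u]\,\nu^R(y)\,(Tg_{u,s})(y)$ in column $(u,y)$. So the value of the partition is
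\begin{equation}
\label{eq:value}
\E_u\sum_s\|Tg_{u,s}\|_1 .
\end{equation}
Since $T1=1$, this shows that $L_1(A)=1$.

\medskip
{\bf Yes} instances. Let $\Lambda$ satisfy weight at least $1-\eta$. Place row $(v,x)$ in the set $X_s$ with $s=x_{\Lambda(v)}$. For $y\in\Omega^R$, let $y_{t,s}\in\{1,-1\}$ denote coordinate $s$ of $y_t$. Then~(\ref{eq:value}) is at least
$$\E_u\sum_s\E_y\big[y_{\Lambda(u),s}\,(Tg_{u,s})(y)\big]=\E_{e=(u,v)}\sum_s\E_y\big[y_{\Lambda(u),s}\,(Tf^e_{v,s})(y)\big].$$
Fix an edge $e=(u,v)$, and let $t=\pi_e(\Lambda(v))$. The function $f^e_{v,s}$ is the indicator of $x_t=s$, and hence
$$(Tf^e_{v,s})(y)=\frac1r+\rho\lambda(y_{t,s}-\bar y_t).$$
If $e$ is satisfied then $t=\Lambda(u)$, and the edge contributes
$$\alpha+\rho\lambda r\beta=\alpha+\rho\sqrt{(r-1)\beta}\ge\rho\gamma_r .$$
Otherwise $y_t$ and $y_{\Lambda(u)}$ are independent, and the edge contributes $\alpha\ge0$. Therefore $L_r(A)\ge(1-\eta)\rho\gamma_r\ge(1-\delta)^2\gamma_r$.

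\medskip
{\bf No} instances. Consider any partition into $q$ sets. Call $u$ {\em influential} if $\Inf_t(g_{u,s})>\tau$ for some $s$ and $t$, and let $\theta$ be the probability that $u$ is influential. We bound $\theta$ by exhibiting a labeling.

Give each influential $u$ such a label $t$. For $v\in V$, let $I_v$ be the set of those $t'$ that have $\Inf_{t'}(f_{v,s})\ge\tau/2$ for some $s$. As $\sum_s\|f_{v,s}\|_2^2=1$, we have $|I_v|\le2D/\tau$. Give $v$ a random label from $I_v$. Vertices for which these rules provide no label are labeled arbitrarily. If $u$ is influential, with witnesses $s$ and $t$, then by convexity
$$\tau<\E\big[\Inf_{\pi_e^{-1}(t)}(f_{v,s})\mid u\big].$$
These influences are at most~1. So conditioned on $u$, with probability at least $\tau/2$ we have $\pi_e^{-1}(t)\in I_v$. The expected satisfied weight is thus at least $\theta\cdot\frac\tau2\cdot\frac\tau{2D}$. It is also at most $\eta$, and hence $\theta\le\delta$.

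If $u$ is not influential, Proposition~\ref{pro:inv} gives
$$\sum_s\|Tg_{u,s}\|_1\le\sum_s(\E g_{u,s}+4\delta)=1+4q\delta .$$
If $u$ is influential, this sum is at most $q$. By~(\ref{eq:value}), $L_q(A)\le1+5q\delta$.

\medskip
{\bf Summary.} Apply Proposition~\ref{pro:weights} to $A$, with a prime $M$ of polynomial magnitude for which the error bound is at most $\delta$. The resulting $\pm1$ matrix has $|M^{-3}L_1(\tilde A)-1|\le\delta$. For {\em yes} instances $M^{-3}L_r(\tilde A)\ge(1-\delta)^2\gamma_r-\delta$, and for {\em no} instances $M^{-3}L_q(\tilde A)\le1+(5q+1)\delta$. For small enough $\delta$, these are the two cases of the theorem.
\end{proof}

\section{Proof of the matching upper bound}

We rely on the following result. In it, $\sgn$ is applied to vectors coordinatewise.

\begin{proposition}[Regev and Toner {\cite[Sections 2.3, 3 and 4]{RT09}}]
\label{pro:RT}
The function
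$$h(z)=\frac{12}{\pi^2}\int_{-1}^z\frac{\arccos\big(t^2/(3-2t^2)\big)}{\sqrt{3-t^2}}\,dt-1$$
is an increasing bijection of $[-1,1]$ with the following properties.
\begin{enumerate}
\item If $u,v\in\mathbb{R}^n$ are unit vectors and $G$ is a $3\times n$ matrix of independent standard Gaussians, then $\E\,\sgn\langle\sgn(Gu),Gv\rangle=h(\langle u,v\rangle)$.
\item The inverse of $h$ is given on $[-1,1]$ by a convergent power series with nonnegative coefficients.
\end{enumerate}
\end{proposition}

Suppose that we are given unit vectors $u_1,\ldots,u_k$ and $v_1,\ldots,v_d$. Apply $h^{-1}$ to every entry of their Gram matrix. By item~2 and the Schur product theorem, the result is the Gram matrix of unit vectors $u'_i$ and $v'_j$. Draw $G$, and set
$$s(i)=\sgn(Gu'_i)\in\{1,-1\}^3,\qquad b_s(j)=\sgn\langle s,Gv'_j\rangle\quad\mbox{for }s\in\{1,-1\}^3 .$$
This gives eight random vectors $b_s\in\{1,-1\}^d$, and a random assignment of one of them to each $i$. By item~1,
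\begin{equation}
\label{eq:RT}
\E\,b_{s(i)}(j)=\langle u_i,v_j\rangle\qquad\mbox{for all }i,j.
\end{equation}

We turn to Theorem~\ref{thm:alg}.

\medskip
\begin{proof}
{\bf The relaxation.} The variables are vectors $u_i$ for the rows, and vectors $w_j$ and numbers $a_j$ for the columns. The program is
$$\mbox{maximize}\quad\sum_{i,j}A_{ij}\big(a_j+\langle u_i,w_j\rangle\big)\qquad\mbox{subject to}\quad\|u_i\|_2=1,\quad\Big(a_j,\frac{\|w_j\|_2^2}{r-1}\Big)\in P_r .$$
As $P_r$ is a polygon, this is a semidefinite program. Denote its optimum by $Z$.

To see that $Z\ge L_r(A)$, take optimal centers $c_1,\ldots,c_r$ in~(\ref{eq:centers}), and suppose that row $i$ uses center $c_{s_i}$. Let $y^j=(c_1(j),\ldots,c_r(j))$, and let $a_j$ be the average of the coordinates of $y^j$. With $e_1,\ldots,e_r$ the standard basis of $\mathbb{R}^r$ and $\one$ the all-ones vector, set
$$u_i=\sqrt{\frac r{r-1}}\Big(e_{s_i}-\frac1r\one\Big),\qquad w_j=\sqrt{\frac{r-1}r}\,\big(y^j-a_j\one\big).$$
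Then $\|u_i\|_2=1$ and $\|w_j\|_2^2=(r-1)(1-a_j^2)$, so the constraints hold. Moreover $a_j+\langle u_i,w_j\rangle=c_{s_i}(j)$, so the objective equals $L_r(A)$.

\medskip
{\bf The rounding.} Take an optimal solution of the program. The polygon $P_r$ is symmetric under negating the first coordinate, so Proposition~\ref{pro:gamma} gives
$$|a_j|+\|w_j\|_2\le\gamma_r\qquad\mbox{for every }j.$$
Write $w_j=\|w_j\|_2\,v_j$ with $v_j$ a unit vector, and draw $s(i)$ and $b_s$ as in~(\ref{eq:RT}). Construct eight centers $c_s$ by making the following independent choice for each coordinate $j$.
\begin{enumerate}
\item With probability $|a_j|/\gamma_r$, set $c_s(j)=\sgn(a_j)$ for all $s$.
\item With probability $\|w_j\|_2/\gamma_r$, set $c_s(j)=b_s(j)$ for all $s$.
\item With the remaining probability, set all the $c_s(j)$ to one uniformly random sign.
\end{enumerate}
By~(\ref{eq:RT}), $\E\,c_{s(i)}(j)=(a_j+\langle u_i,w_j\rangle)/\gamma_r$. Partition the rows according to $s(i)$. The value of this partition is at least $\sum_i\langle c_{s(i)},A_i\rangle$, and so its expectation is at least $Z/\gamma_r\ge L_r(A)/\gamma_r$.

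\medskip
{\bf Summary.} The value of every partition lies in $[0,kd]$, and $L_r(A)\ge d$ because one row may be placed in a set of its own. Hence for every $\delta>0$, a single trial has value at least $(1-\delta)L_r(A)/\gamma_r$ with probability at least $\delta/(k\gamma_r)$. We output the best of polynomially many trials. For the same reason, and since $h$ is Lipschitz, it suffices to carry out the numerical steps with inverse polynomial accuracy. The resulting loss is absorbed in $\epsilon$.
\end{proof}

\section{The case of two sets}

Raghavendra and Steurer~\cite{RS09} prove the following for rational matrices $B$ and every fixed $\epsilon>0$. One can efficiently find $\pm1$ vectors $z,c$ with $z^TBc\ge\|B\|_{\infty\to1}/(K_G+\epsilon)$, and estimating $\|B\|_{\infty\to1}$ within a ratio of $K_G-\epsilon$ is UG-hard. We derive Theorem~\ref{thm:two} by reductions in both directions.

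\medskip
\begin{proof}
{\bf The algorithm.} Consider the following bilinear form in $(z_0,\ldots,z_k)\in\{1,-1\}^{k+1}$ and $(c_1,c_2)\in\{1,-1\}^{2d}$:
$$\sum_{i=1}^k\Big(\frac{z_0+z_i}2\langle c_1,A_i\rangle+\frac{z_0-z_i}2\langle c_2,A_i\rangle\Big).$$
Negating all variables preserves its value, so we may assume that $z_0=1$. Then row $i$ is served by $c_1$ if $z_i=1$, and by $c_2$ otherwise. By~(\ref{eq:centers}), the maximum of the form is $L_2(A)$, and every assignment yields a partition whose value is at least that of the form. Apply the algorithm of~\cite{RS09}.

\medskip
{\bf Hardness.} Scale $B$ so that the largest absolute value of an entry is~1, which ensures that $\|B\|_{\infty\to1}\ge1$. As in~\cite{DMBV23}, let $A$ consist of the rows of $B$ and the rows of $-B$. In any partition of $A$ into two sets, the two sums are $z^TB$ and $-z^TB$ for some vector $z$ with entries in $\{1,0,-1\}$, and every such $z$ occurs. By convexity, $L_2(A)=2\|B\|_{\infty\to1}$. Proposition~\ref{pro:weights} turns $A$ into a $\pm1$ matrix, with an arbitrarily small constant relative error in the normalized optimum.
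\end{proof}

{\bf Remark:} Krivine's rounding (see~\cite{AN06}) gives a version of~(\ref{eq:RT}) with two vectors $b_s$ instead of eight, in which the right hand side is divided by $\kappa=\pi/(2\ln(1+\sqrt2))<1.783$. Using it in the proof of Theorem~\ref{thm:alg}, and dividing the probability in step~1 by $\kappa$, gives a ratio of $\kappa\gamma_r+\epsilon$ with two sets. Hence in the remaining cases $3\le r\le7$, the threshold for algorithms limited to $r$ sets lies between $\gamma_r$ and $\kappa\gamma_r$. Its exact value is left open.

\end{document}
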